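# A $\log^{3/2}T$ LAW FOR TAIL-GREEDY DETECTION OF MANY SMALL CHANGES IN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

This article asks how much of the squared logarithm in the known error bounds for the Tail-Greedy Unbalanced Haar method is real. We consider $T$ observations of a signal with $N$ change-points in iid standard Gaussian noise. The merging proportion is a fixed $\rho\le 0.01$ and the threshold is $(\kappa\log T)^{1/2}$ with $\kappa>2$, which covers the recommended values. We determine how the largest detail coefficient grows with the scale. It follows that, for every signal, the squared $L_2$ error is $O\{(N+1)T^{-1}\log T\log\log T\}$ with high probability. If the change-points are sparse on average, relative to the smallest jump, then a signal strength of order $\log T\,(\sqrt{\log N}+\log\log T)$ suffices to recover them all. Their location errors, weighted by the squared jumps, are then at most of the same order. If, in addition, the jumps are polynomially small and $\log N\ge(\log\log T)^2$, a matching lower bound holds for every such signal. For polynomially many such changes, the exact order is therefore $\log^{3/2}T$.

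*Keywords and phrases:* tail-greediness, bottom-up methods, Unbalanced Haar wavelets, localisation rate, lower bounds.

## 1. Introduction.

Agglomerative segmentation is attractive for long sequences with many changes, because it is fast and examines local features first. The Tail-Greedy Unbalanced Haar (TGUH) method of Fryzlewicz (2018) merges a fixed proportion $\rho$ of the current regions in each pass through the data. It has been applied to copy number data (Ummi et al., 2026), and its principle has been carried over to linear trends (Maeng and Fryzlewicz, 2024), high-dimensional means (Maeng, Wang and Fryzlewicz, 2026) and changes in distribution (Park et al., 2026).

We study it in the model
$$X_t=f_t+\varepsilon_t,\qquad t=1,\dots,T,\tag{1}$$
where the $\varepsilon_t$ are iid $N(0,1)$ and $f$ is deterministic. The change-points $\eta_1<\dots<\eta_N$ are the indices with $f_\eta\ne f_{\eta+1}$. Put $\eta_0=0$, $\eta_{N+1}=T$ and
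$$\Delta_i=|f_{\eta_i+1}-f_{\eta_i}|,\qquad L_i=\min(\eta_i-\eta_{i-1},\,\eta_{i+1}-\eta_i).$$
We call $\Delta_i^2L_i$ the strength of $\eta_i$. The weighted error of an estimate $\hat\eta_i$ is $\Delta_i^2|\hat\eta_i-\eta_i|$.

The relevant literature has two strands. The first identifies what is achievable. Strengths of order $\log T$, or marginally more, suffice to recover all change-points with weighted errors $O(\log T)$ or better; see Baranowski, Chen and Fryzlewicz (2019), Wang, Yu and Rinaldo (2020), Cho and Kirch (2022) and Verzelen et al. (2023). For $N\ge2$, the minimax squared $L_2$ risk is of order $NT^{-1}\log(eT/N)$; see Gao, Han and Zhang (2020).

The second strand concerns merging algorithms. Bottom-up Unbalanced Haar bases appear in Fryzlewicz (2007), and Acharya et al. (2016) analyse a different scheme with many merges per pass. For TGUH, Fryzlewicz (2018) proves the squared $L_2$ rate $NT^{-1}\log^2T$, and location errors $O(\log^2T)$ when $N$ is finite and the jumps are bounded below. In dimension one, the bound of Maeng, Wang and Fryzlewicz (2026) for their variant gives weighted errors $O(N\log^2T)$, provided $N=O(\log T)$. Both proofs allow a loss of order $\log T$ at each of $O(\log T)$ scales. We know of no lower bound showing whether such losses can accumulate.

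In this work, we show that they can, but only over about $\sqrt{\log N}$ scales. We take $\rho\le0.01$ and a constant threshold above the universal one. Consider polynomially many, polynomially small jumps which are strong enough to be recovered and satisfy the sparsity condition (3) below. Their largest weighted error is then of exact order $\log^{3/2}T$. TGUH is thus better than its known guarantees, and provably worse on these signals than the best methods. In the $L_2$ sense, the extra logarithm can be replaced by $\log\log T$ for every signal.

The main difficulty is that the size of the coefficients accepted in a pass is an empirical quantile, which depends on the entire dataset and on all earlier passes. Our first theorem controls this sequence.

Section 2 recalls the method, Section 3 states the results and Section 4 discusses their limits. All proofs are in Appendix A.

## 2. Methodology.

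The procedure is that of Fryzlewicz (2018), restated in terms of partitions.

**2.1. *The transform.*** The interval $(p,q]=\{p+1,\dots,q\}$ has *ends* $p$ and $q$, and the integers strictly between them are *interior* to it. It is *pure* if no change-point is interior to it. For adjacent intervals $A,B$ and a vector $Y$, let
$$d_Y(A,B)=\Big(\frac{|A||B|}{|A|+|B|}\Big)^{1/2}(\bar Y_A-\bar Y_B),$$
where bars denote averages.

The transform builds partitions $\mathcal P_1,\mathcal P_2,\dots$ of $(0,T]$ into intervals, called *blocks*, starting from singletons. Let $\alpha_j=|\mathcal P_j|$, and let $\ell_j=T/\alpha_j$ be the mean block length. A *boundary* is the common end of adjacent blocks $A,B$. Its *cost* is the squared detail coefficient $d_X^2(A,B)$.

At scale $j$, the boundaries of $\mathcal P_j$ are scanned in order of increasing cost; ties have probability zero. Each is accepted unless it shares a block with one already accepted, until $\lceil\rho\alpha_j\rceil$ have been accepted. Removing these gives $\mathcal P_{j+1}$. After $J$ scales, one block remains.

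**2.2. *Thresholding and post-processing.*** Fix a threshold $\lambda$. Connected thresholding *retains* a merge if it, or an earlier merge inside the block it creates, costs more than $\lambda^2$. The boundaries removed by retained merges define a partition $\tilde{\mathcal P}$. The estimator $\tilde f$ averages $X$ over its blocks, and has $\tilde N$ change-points.

Stage 1 of the post-processing starts from $\tilde{\mathcal P}$ and repeatedly removes the cheapest boundary, as long as its cost is at most $\lambda^2$.

Stage 2 considers each remaining boundary $g$ with its neighbours $g^-<g<g^+$, counting $0$ and $T$ as neighbours. It computes $|d_X(A_g,B_g)|$ for
$$A_g=\big(\lfloor (g^-+g)/2\rfloor,\,g\big],\qquad B_g=\big(g,\,\lceil (g+g^+)/2\rceil\big].$$
It deletes the minimiser if the minimum is below $\lambda$, and repeats. The survivors are $\hat\eta_1<\dots<\hat\eta_{\hat N}$.

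**2.3. *Levels.*** The *level* $\theta_j$ is the largest cost accepted at scale $j$, and $\Theta_j=\max_{i\le j}\theta_i$. For $\tau\in\mathbb R^i$, the *$\tau$-process* is the above scheme run for $i$ scales, except that the scan at scale $j$ covers exactly the boundaries of cost at most $\tau_j$.

An accepted boundary excludes only its two neighbours. For $\rho\le1/6$, this gives three properties.

**(P1)** $\alpha_{j+1}=\alpha_j-\lceil\rho\alpha_j\rceil$. Hence $J=O(\log T)$.

**(P2)** Every boundary of $\mathcal P_j$ with cost at most $\theta_j$ is removed at scale $j$, or is next to one that is. There are at most $3\lceil\rho\alpha_j\rceil$ such boundaries.

**(P3)** If neither end of an interval $I$ is removed at scales $1,\dots,i$, then the transform acts on $I$ as the $(\theta_1,\dots,\theta_i)$-process on $(X_t)_{t\in I}$. If also every boundary of $\mathcal P_i$ interior to $I$ costs at most $\theta_i$, then at least a third of them are removed at scale $i$.

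## 3. Theoretical behaviour.

Throughout, $X$ follows model (1), and
$$\rho\in(0,0.01],\qquad \lambda^2=\kappa\log T,\qquad\kappa>2,\tag{2}$$
with $\rho$ and $\kappa$ fixed. Fryzlewicz (2018) recommends $\rho=0.01$ and $\kappa=2.02$.

We write $\Lambda=\log T$ and $\Lambda_2=\log\log T$. Constants depend only on $\rho,\kappa$ and, in Theorem 3.4, on $\gamma,\beta$. "With high probability" (w.h.p.) means with probability tending to one as $T\to\infty$, uniformly over the signals considered.

We begin with the levels.

**THEOREM 3.1.** *Under (1) and (2), there are constants $b,C>0$ such that, for every signal, the following holds w.h.p. At every scale $j$ with $\ell_j\ge\Lambda^b$ and $\alpha_j\ge(N+1)\Lambda^b$,*
$$|\Theta_j-2\log\ell_j|\le C\Lambda_2\qquad\text{and}\qquad \Theta_{j+16}\ge\Theta_j+\Lambda^{-C}.$$

We call these scales *regular*. Over them, $\Theta_j$ grows linearly in $j$, up to $O(\Lambda_2)$, whatever the signal. The proof shows that when the level sets a record, most boundaries belong to short spikes of noise lying between much longer blocks. This is related to the dominance of short intervals in the Gaussian scan statistic (Siegmund and Venkatraman, 1995).

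Next, let $\|\tilde f-f\|_T^2=T^{-1}\sum_t(\tilde f_t-f_t)^2$.

**THEOREM 3.2.** *Under (1) and (2), for every signal, w.h.p.*
$$\|\tilde f-f\|_T^2\le C\,\frac{(N+1)\log T\,\log\log T}{T}\qquad\text{and}\qquad\tilde N\le\frac{2N+4}{1-3\rho}.$$

For $2\le N\le T^{1-\epsilon}$ with $\epsilon>0$ fixed, this is within a factor $\log\log T$ of the minimax rate. The bound on $\tilde N$ is elementary, but removes a factor $\log T$ from the earlier one.

For the locations, we assume that
$$1\le N\le T\,\min(1,\Delta_{\min}^2)\exp(-2\sqrt{\log T}),\qquad\Delta_{\min}=\min_i\Delta_i.\tag{3}$$
This constrains only the average spacing $T/N$. Put
$$r_T=\log T\,\big(\sqrt{\log N}+\log\log T\big).$$

**THEOREM 3.3.** *Under (1) and (2), there are constants $K,C$ with the following property. If (3) holds and $\Delta_i^2L_i\ge Kr_T$ for all $i$, then w.h.p.*
$$\hat N=N\qquad\text{and}\qquad\max_i\Delta_i^2|\hat\eta_i-\eta_i|\le Cr_T.$$

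Our last result shows that the factor $\sqrt{\log N}$ cannot be removed.

**THEOREM 3.4.** *Assume (1) and (2), and fix $\gamma\in(0,1/2)$.*

*(a) Suppose that (3) holds, that $\log N\ge(\log\log T)^2$, and that for all $i$,*
$$\Delta_i\le T^{-\gamma},\qquad \Delta_i^2L_i\ge\log T\sqrt{\log N}.$$
*Then w.h.p. some $\eta_i$ is at distance at least $c\,\Delta_i^{-2}\log T\sqrt{\log N}$ from every change-point of $\tilde f$, where $c>0$ is a constant.*

*(b) Fix $\beta\in(0,1-2\gamma)$. There is a signal made of $\lfloor T^\beta\rfloor$ rectangular bumps of height $T^{-\gamma}$ and common length $L$, which satisfies (3) and has all strengths at least $c\log^{3/2}T$, for which the following holds. W.h.p., $\tilde f$ is constant over one whole bump together with the $L$ points on either side of it.*

Post-processing only deletes change-points, so these conclusions pass to the $\hat\eta_i$. For every signal satisfying the assumptions of both Theorem 3.3 and Theorem 3.4(a), therefore, w.h.p.
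$$\max_i\Delta_i^2|\hat\eta_i-\eta_i|\asymp\log T\sqrt{\log N}.$$
When $N$ is a power of $T$, this is $\log^{3/2}T$. Part (b) shows that the strength requirement of Theorem 3.3 is then also of the right order.

The following heuristic explains the square root. A block that straddles a jump of size $\Delta$ can absorb about $W\asymp\Delta^{-2}\log T$ points from the wrong side in one merge. To do so $k$ times, it needs $k$ spikes, spaced about $W$ apart, which are removed at successive scales. By Theorem 3.1, the squared height of the $i$th spike must exceed that of the first by an amount of order $i$. Such a spike is present with probability about $e^{-ci}$, so the whole configuration has probability about $e^{-c'k^2}$. Among $N$ change-points, the largest $k$ that occurs is of order $\sqrt{\log N}$.

## 4. Discussion.

The lower bound concerns the set of candidates produced by the transform, so no other pruning rule can avoid it. It does not cover methods that move boundaries or undo merges, such as the adjusting passes of Maeng, Wang and Fryzlewicz (2026).

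Some questions remain open. We do not know whether the $\log\log T$ terms in Theorems 3.2 and 3.3 are needed, and we prove no lower bound when $\log N<(\log\log T)^2$. Condition (3) keeps the decisive merges within the regular scales, and we do not know whether it can be dropped. We have not optimised the range of $\rho$. Variance estimation and the optional balancedness adjustment of Fryzlewicz (2018) are not treated. Finally, the constants in our proofs are very large, so the results describe orders of magnitude and make no claim about practical sample sizes.

## APPENDIX A: PROOFS OF MAIN THEORETICAL RESULTS

We take $T$ large, and $C$ may change from line to line. Once an event has been shown to hold w.h.p., we argue on it. All probabilities are unconditional unless stated otherwise.

### A.1. Counting large values of the noise.

Let $Z_I=|I|^{1/2}\bar\varepsilon_I$ and $\mathcal E=\{\max_I|Z_I|\le3\Lambda^{1/2}\}$, so that $P(\mathcal E^c)\le T^{-2}$.

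A *$y$-pair* is a pair of adjacent intervals with $Z_A^2+Z_B^2>y$. Since $d_\varepsilon^2(A,B)\le Z_A^2+Z_B^2$, two blocks with pure union and cost above $y$ form a $y$-pair. Let $H(U,y,m)$ be the largest number of disjoint $y$-pairs in the interval $U$ with $|A|,|B|\ge m$, and let $H(U,y)=H(U,y,1)$.

The next proof combines a sparse approximation of intervals, as in Arias-Castro, Donoho and Huo (2005), with the disjointness bound of Erdős and Tetali (1990).

**LEMMA A.1.** *(a) With $\mu=\Lambda^8|U|e^{-y/2}/m$, we have $P\{\mathcal E,\ H(U,y,m)\ge n\}\le\mu^n/n!$.*

*(b) W.h.p., $|d_\varepsilon(A,B)|<\lambda$ for all adjacent $A,B$, and the following hold for all $U$, $y\ge0$ and $m\ge1$.*

1. *$H(U,y,m)\le C(\Lambda^8|U|e^{-y/2}/m+\Lambda)$.*
2. *There are at most $C(\Lambda^8Tm^2e^{-y}+\Lambda)$ disjoint strings of consecutive intervals $A_1,\dots,A_4$ in which $|A_2|,|A_3|\le m$ and both $(A_1,A_2)$ and $(A_3,A_4)$ are $y$-pairs.*
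3. *For $y\ge2$ and $u\in[1/T,1]$, there are at most $C(Tmue^{-y/2}+\Lambda)$ disjoint intervals $I$ with $|I|\le m$ and $Z_I^2\in[y,y+u]$.*

**Proof.** For $2^s\le|I|<2^{s+1}$, let $I^\circ$ be the largest subinterval whose ends are multiples of $\lceil2^s/\Lambda^2\rceil$. Each of the two pieces cut off is shorter than $|I|/\Lambda^2$. On $\mathcal E$, therefore, $|Z_I|\le|Z_{I^\circ}|+6\Lambda^{-1/2}$, and so $Z_I^2\le Z_{I^\circ}^2+37$.

Suppose, by symmetry, that $|A|\le|B|$, and let $2^s\le|A|<2^{s+1}$. There are $O(|U|\Lambda^42^{-s})$ choices of $A^\circ$. Given $A^\circ$, there are $O(\Lambda)$ choices of the grid for $B$, $O(1)$ of the near end of $B^\circ$, and $O(\Lambda^2)$ of its length. Summing over $s$ gives $O(\Lambda^7|U|/m)$ approximating pairs.

Each has $Z_{A^\circ}^2+Z_{B^\circ}^2>y-74$ with probability at most $e^{37-y/2}$. These probabilities sum to at most $\mu$. Events on disjoint intervals are independent, so a union bound over sets of $n$ disjoint pairs proves (a).

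Taking $n=1$ and $y=\lambda^2-1$ gives the first claim in (b), because $\kappa>2$.

The same argument applies to item 2, with $\mu=\Lambda^8Tm^2e^{-y}$: keep $A_2,A_3$ exact, and approximate each of $A_1,A_4$ in $O(\Lambda^3)$ ways. It applies to item 3 without approximation, with $\mu=Tmue^{-y/2}$.

In each case, $\mu^n/n!\le T^{-5}$ for $n\ge e^2\mu+5\Lambda$. On $\mathcal E$, only $y\le18\Lambda$ matters. A union bound over $U$, integers $m$ and a grid of values of $y$ finishes the proof. We use the integer grid in items 1 and 2, and the grid of mesh $1/T$ for both $y$ and $u$ in item 3. ∎

At most $2N$ boundaries separate blocks with impure union. If $\alpha_j\ge(N+1)\Lambda^2$, then (P2) therefore gives $H((0,T],\theta_j)\ge\alpha_j/4$. By item 1, and since $\ell_j$ increases,
$$\Theta_j\le2\log\ell_j+17\Lambda_2<\lambda^2-1\qquad\text{whenever }\alpha_j\ge(N+1)\Lambda^2.\tag{4}$$

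### A.2. Spikes that survive.

**LEMMA A.2.** *Let $S,B$ be adjacent blocks of $\mathcal P_i$ with pure union, and suppose that $x=(|S|/|B|)^{1/2}\le\Lambda^{-3}$. If $j\ge i$, $S$ is a block of $\mathcal P_j$ and $\Theta_{j-1}\le\lambda^2$, then on $\mathcal E$ the cost of this boundary in $\mathcal P_j$ is within $\Lambda^3x$ of $Z_S^2$.*

**Proof.** A merge of cost at most $\lambda^2$ moves the mean of a block of length $n$ by at most $\lambda n^{-1/2}$. The block $B'\supseteq B$ of $\mathcal P_j$ therefore satisfies
$$|S|^{1/2}|\bar X_{B'}-\bar f_S|\le(3\Lambda^{1/2}+J\lambda)x\le C\Lambda^{3/2}x.$$
Also,
$$|d_X(S,B')|=(1+|S|/|B'|)^{-1/2}\,\big|Z_S-|S|^{1/2}(\bar X_{B'}-\bar f_S)\big|.$$
This is within $C\Lambda^{3/2}x\le1$ of $|Z_S|$, so the squares differ by at most $C\Lambda^2x$. ∎

To use this lemma for a single large observation, we must give it long neighbours. Let $i=O(\Lambda_2)$ be a deterministic scale with $\alpha_i\ge(N+1)\Lambda^2$. Put
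$$M=2^i,\qquad h^2=10\log M+18\Lambda_2.$$
Then $M\le\Lambda^C$, $P(|\varepsilon_t|>h)\le M^{-5}$ and $P(\varepsilon_t\ge3h)\ge\Lambda^{-C}$. The blocks of $\mathcal P_{i+1}$ have length at most $M$, and (4) gives $\Theta_i<h^2$.

Given $m\le M$, call $t$ *guarded* if:

- $\{t-3M,\dots,t+3M\}$ is pure;
- $\varepsilon\ge3h$ at the three points $t$ and $t\pm(m+1)$;
- $|\varepsilon|\le h$ at all other points of this range.

The two intervals of length $m$ between the three points are the *flanks* of $t$. By induction over scales $1,\dots,i$, the three points remain singleton blocks, since each of their boundaries costs at least $(2h)^2/2>\Theta_i$. Hence (P3) applies to the flanks.

**LEMMA A.3.** *There is a constant $C_1$ such that, if $T\ge(N+1)\Lambda^{C_1}$, the following holds w.h.p. Let $U$ be any interval, with $N(U)$ interior change-points, and let $y\ge0$ be any integer with $|U|e^{-y/2}\ge\Lambda^{2C_1}$. Then at least*
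$$|U|e^{-y/2}\Lambda^{-C_1}-N(U)$$
*points of $U$ are singleton blocks of $\mathcal P_{j+1}$ for every $j$ with $\Theta_j<y-1$.*

**Proof.** Let $i$ be the first scale with $\ell_{i+1}\ge2\Lambda^6$, and define $M,h$ as above. For $C_1$ large, $\alpha_i\ge(N+1)\Lambda^2$ and $N\le T/(6M)$. For $m\le M$ and $\tau\in\mathbb R^i$, let $F(m,\tau)\subset\mathbb R^m$ be the set of vectors that the $\tau$-process merges into one block. Let $F'(m,\tau)=F(m,\tau)\cap[-h,h]^m$.

The actual levels depend on the data, so we need frequency estimates that are uniform in $\tau$. We use the Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi, 1996, Theorem 12.5). If a class of sets picks out at most $S$ subsets of any $n$ points, then all its frequencies in an iid sample of size $n$ are within $u$ of their probabilities, except with probability $8Se^{-nu^2/32}$.

For at most $T$ vectors, each $\tau_j$ matters only through its position among at most $TM^3$ possible costs. For fixed $m$, both classes $\{F(m,\tau)\}_\tau$ and $\{F'(m,\tau)\times F'(m,\tau)\}_\tau$ thus have
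$$S\le(TM^3+1)^i\le e^{\Lambda^2}.$$
For samples of size at least $n_0=64\Lambda^2M^{14}$, all frequencies are then accurate to $M^{-7}$, except with probability $8e^{-\Lambda^2}$.

*Step 1: some length merges often.* Apply this to the noise on every tiling by intervals of a common length $m\le M$. There are at most $M^2$ such tilings.

Blocks of $\mathcal P_{i+1}$ shorter than $\Lambda^6$ cover at most $T/2$ points. So at least $T/(2M)-N\ge T/(3M)$ blocks are pure and have length at least $\Lambda^6$. At least $T/(3M^3)$ of these belong to one tiling, of length $m_*\ge\Lambda^6$ say.

By (P3), their noise vectors lie in $F(m_*,\theta)$, where $\theta=(\theta_1,\dots,\theta_i)$. Hence the standard Gaussian measure of $F'(m_*,\theta)$ is at least
$$(3M^3)^{-1}-M^{-7}-M^{-4}\ge(4M^3)^{-1}.$$

*Step 2: it also merges next to large observations.* Fix $m$, $U$ and $y$, noting that $y\le2\Lambda$. Cut $U$ into cells of length $6M+1$, discarding any remainder. Select a cell if its centre $t$ has $\varepsilon_t\ge\max(3h,y^{1/2})$ and the noise outside the flanks meets the conditions for $t$ to be guarded.

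Cells are selected independently, with probability at least $\Lambda^{-C}e^{-y/2}$. By Chernoff's bound, for $C_1$ large, at least $|U|e^{-y/2}\Lambda^{-C}\ge n_0$ cells are selected, except with probability $e^{-\Lambda^2}$. Given the selection, the noise on their flanks is iid, so the uniform frequency estimate applies to them. We take a union bound over $m,U,y$.

Now put $m=m_*$ and $\tau=\theta$. A proportion of at least $(4M^3)^{-2}-M^{-7}\ge M^{-7}$ of the selected cells have both flanks in $F'(m_*,\theta)$. At most $N(U)$ of them are impure.

In each of the others, $\{t\}$ and its two flanks are blocks of $\mathcal P_{i+1}$. By Lemma A.2, both boundaries of $\{t\}$ then cost at least $y-1$ for as long as the levels have stayed below $y-1<\lambda^2$. ∎

### A.3. Proof of Theorem 3.1.

Take $b\ge C_1+2$ and let $j$ be regular. The upper bound on $\Theta_j$ is (4).

For the lower bound, let $y$ be the largest integer with $Te^{-y/2}\ge2\alpha_j\Lambda^{C_1}$. If $\Theta_j<y-1$, Lemma A.3 gives $\alpha_{j+1}\ge2\alpha_j-N>\alpha_j$, which is impossible. Thus, with $C_2=C_1+1$,
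$$\Theta_j\ge2\log\ell_j-2C_2\Lambda_2.\tag{5}$$

For the second claim, choose $j'\le j$ with $\theta:=\theta_{j'}=\Theta_j$, and write $\alpha=\alpha_{j'}$. By (4) and (5),
$$Te^{-\theta/2}\le\alpha\Lambda^{C_2},\qquad\ell_{j'}\ge\Lambda^{b-C_2-9}.$$
Put
$$m_1=\Lambda^{C_2+9},\qquad\xi=\Lambda^{-2C_2-10},\qquad m_2=m_1\Lambda^6\xi^{-2}.$$
List the blocks of $\mathcal P_{j'}$ as $B_1,\dots,B_\alpha$, with boundary $i$ between $B_i$ and $B_{i+1}$. Mark boundary $i$ if any of the following holds.

1. Its cost is at most $\theta$.
2. $i\in\{1,\alpha-1\}$, or $B_{i-1}\cup\dots\cup B_{i+2}$ is impure.
3. $(B_i,B_{i+1})$ is a $\theta$-pair with both lengths at least $m_1$.
4. $|B_i|,|B_{i+1}|\le m_2$, and both $(B_{i-1},B_i)$ and $(B_{i+1},B_{i+2})$ are $\theta$-pairs.
5. One of its blocks $S$ has $|S|\le m_1$ and $Z_S^2\in[\theta-\xi,\theta+2\xi]$.

Rule 1 marks at most $3\lceil\rho\alpha\rceil$ boundaries, and rule 2 marks $O(N+1)=o(\alpha)$.

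Under each of rules 3–5, at least a quarter of the marked boundaries give disjoint configurations, so Lemma A.1(b) applies. Rules 3 and 5 mark $O(\alpha/\Lambda)$ boundaries. Since $Te^{-\theta}\le\alpha\Lambda^{2C_2}/\ell_{j'}$, rule 4 marks $o(\alpha)$ once $b$ is large enough. This fixes $b$.

Hence $(1-15\rho-o(1))\alpha$ or more boundaries $i$ have none of $i-2,\dots,i+2$ marked. Consider one of them. By rules 1–3, one of its blocks $S$ is shorter than $m_1$. Rule 4, applied at the two boundaries of $S$, shows that both neighbours of $S$ are longer than $m_2$.

Lemma A.2 now applies with error at most $\xi$. It gives $Z_S^2>\theta-\xi$, and so $Z_S^2>\theta+2\xi$ by rule 5. By the same lemma, $S$ cannot be merged until the level exceeds $\theta+\xi$.

If $\Theta_{j'+16}\le\theta+\xi$, all these boundaries survive to $\mathcal P_{j'+17}$. But
$$\alpha_{j'+17}\le(1-\rho)^{17}\alpha\le(1-17\rho+136\rho^2)\alpha\le(1-15.6\rho)\alpha,$$
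which is a contradiction. Therefore $\Theta_{j+16}\ge\Theta_j+\xi$. ∎

We keep the notation $\xi$, and use the second claim in the following form:
$$\text{if $j$ is regular, one of the scales $j+1,\dots,j+16$ has level at least }\Theta_j+\xi.\tag{6}$$

### A.4. Local counts and bias.

Let $j_+$ be the last regular scale, or $j_+=1$ if there is none. For $U=(p,q]$, let $n_j(U)$ count the boundaries of $\mathcal P_j$ in $[p,q]$. For an integer $s\ge1$, call $U$ *$s$-quiet* if
$$H(U,\,2\log|U|+16\Lambda_2+2s)<s.$$
By Lemma A.1(a),
$$P(\mathcal E,\ U\text{ is not $s$-quiet})\le e^{-s^2}.\tag{7}$$

**LEMMA A.4.** *Suppose that regular scales exist. There is a constant $C_3\ge b$ such that, w.h.p., the following hold for all pure $U$.*

*(a) If $j\le j_+$ and $U$ lies within a block of $\mathcal P_{j+1}$, then $|U|\le\Lambda^{C_3}\ell_j$.*

*(b) If $j$ is regular, then $n_j(U)\le\Lambda^{C_3}(1+|U|/\ell_j)$.*

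*(c) If $U$ is $s$-quiet, $j\le j_+$ and $\ell_j\ge|U|e^s\Lambda^{C_3}$, then $n_j(U)\le2s$.*

**Proof.** Part (a) follows from (4) and Lemma A.3, with $y=\lceil2\log\ell_j+17\Lambda_2\rceil+2$.

All but at most two of the boundaries counted by $n_j(U)$ have both their blocks in $U$. At most $2H(U,\theta_j)$ of those cost more than $\theta_j$. By (P2), at least $\{n_j(U)-2-2H(U,\theta_j)\}/3$ boundaries in $[p,q]$ are removed at scale $j$. Applying this at the scale supplied by (6) gives, for regular $j$,
$$n_{j+17}(U)\le\tfrac23\{n_j(U)+1+H(U,\Theta_j)\}.\tag{8}$$

By (5) and Lemma A.1(b), $H(U,\Theta_j)\le\Lambda^C(1+|U|/\ell_j)$. Also $\ell_{j+17}\le1.2\,\ell_j$, since $0.99^{-17}<1.19$. The ratio $u_j=n_j(U)/(1+|U|/\ell_j)$ therefore satisfies
$$u_{j+17}\le0.8u_j+\Lambda^C.$$
At the first 17 regular scales, $u_j\le\ell_j\le\Lambda^C$. This proves (b).

For (c), start at the first regular scale with $\ell_j\ge|U|e^s\Lambda^{C_2+8}$. There $n_j(U)\le\Lambda^C$ by (b). From then on, $H(U,\Theta_j)\le s-1$ by (5). So (8) gives
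$$n_{j+17}(U)-2s\le\tfrac23\{n_j(U)-2s\}.$$
After $O(\Lambda_2)$ further regular scales, $n_j(U)\le2s$. Over these scales, $\ell_j$ grows by a factor of at most $\Lambda^C$. ∎

Call a merge *cheap* if it is a non-retained merge of the transform or a merge of Stage 1. The cheap merges form a forest of blocks. Each has $|d_f|\le2\lambda$, by Lemma A.1(b).

A cheap merge is a *right advance from $\eta_k$, landing at $w$,* if it joins a block to which $\eta_k$ is interior with a block
$$(\eta_k+w_0,\eta_k+w]\subset(\eta_k,\eta_{k+1}].$$
Left advances are defined symmetrically. A *front* is a change-point together with a side. A *group at $x$* is a set of advances of one front, all landing in $[x,\Lambda^{12}x]$.

The *windows* of the right front of $\eta_k$ are the intervals $(\eta_k,\min(\eta_k+2^l,\eta_{k+1})]$, $l\ge0$, and similarly on the left. A front is $s$-quiet if all its windows are. There are at most $2\Lambda$ windows, so by (7) this fails, on $\mathcal E$, with probability at most $2\Lambda e^{-s^2}$.

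**LEMMA A.5.** *Let $s\ge\Lambda_2$. A group at $x$ of an $s$-quiet front contains at most $Cs$ advances made at scales $j<j_+$. If $x^*:=2\Lambda^{12+C_3}e^sx\le\ell_{j_+}$, it contains at most $Cs$ advances in all.*

**Proof.** We may assume that regular scales exist and that $\Lambda^{12}x\ge1$, as there is nothing to prove otherwise. Some window $U$ with $|U|\le2\Lambda^{12}x$ contains all the blocks absorbed by the group.

By Lemma A.4(a), an advance of the group at a scale $j\le j_+$ requires $\ell_j\ge x\Lambda^{-C_3}$. There are $O(s)$ scales with $x\Lambda^{-C_3}\le\ell_j<x^*$, and the front advances at most once at each.

Suppose that the first scale $j'$ with $\ell_{j'}\ge x^*$ satisfies $j'\le j_+$. Every remaining advance then removes a different boundary counted by $n_{j'}(U)$. This includes advances in Stage 1, because by (4) no merge before scale $j'$ is retained. By Lemma A.4(c), there are at most $2s$ of them. ∎

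Let $V(G)=\sum_{t\in G}(f_t-\bar f_G)^2$. Then $V(A\cup B)=V(A)+V(B)+d_f^2(A,B)$.

**LEMMA A.6.** *Let $G$ be a block of the cheap forest with $n$ interior change-points, whose tree has height at most $\Lambda^2$. There are at most $8n$ groups of advances in this tree such that, with $R$ their total size,*
$$V(G)\le C\Lambda(n+R).$$
*Within each group, the advancing block has a fixed set of interior change-points. If this set is $\{\eta_i\}$, the group is at $x=\Lambda^{-2}\Delta_i^{-2}$.*

**Proof.** We first show that any disjoint intervals $I,I'\subset G$ satisfy
$$\min(|I|,|I'|)\,(\bar f_I-\bar f_{I'})^2\le\Lambda^4.\tag{9}$$
The merges in $G$ give an orthonormal Unbalanced Haar basis of the vectors on $G$ with sum zero. The unit contrast $\psi$ between $I$ and $I'$ has at most four jumps. It is therefore orthogonal to all but $4\Lambda^2$ basis vectors. Cauchy–Schwarz gives $\langle f,\psi\rangle^2\le16\Lambda^2\lambda^2$, which implies (9).

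Now $V(G)$ is the sum of $d_f^2$ over the merges in its tree, and merges with pure union contribute nothing. At most $n$ merges remove a boundary that is a change-point, and fewer than $n$ join two impure blocks. All other impure merges are advances. They form at most $2n$ chains, along each of which the interior change-points $\eta_i,\dots,\eta_k$ do not change.

Consider a right advance in such a chain, from $w_0$ to $w$. Split the advancing block $A$ into its part $I_1$ up to $\eta_i$, the part $I_2=(\eta_i,\eta_k]$, and $I_3=(\eta_k,\eta_k+w_0]$. Omit $I_2$ if it is empty. The differences $\delta_l=|\bar f_{I_l}-\bar f_{I_3}|$, $l=1,2$, are constant along the chain. We have
$$|d_f|\le\sum_{l=1}^2\min(|A|,w)^{1/2}\,\frac{|I_l|\,\delta_l}{|A|}.$$
The square of the $l$th term is at most $\min(w\delta_l^2,\ |I_l|^2\delta_l^2/w_0)$.

For $\delta_l>0$, put $x_l=\Lambda^{-2}\delta_l^{-2}$. If $w\le x_l$, this square is at most $\Lambda^{-2}$. If $w_0\ge\Lambda^{12}x_l$, then $w_0\delta_l^2\ge\Lambda^{10}$. In that case (9) forces $|I_l|\delta_l^2\le\Lambda^4$, and the square is again at most $\Lambda^{-2}$. Of the other right advances in the chain, all but at most one land in $[x_l,\Lambda^{12}x_l]$.

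The same holds on the left. Apart from four groups and four further advances, every advance in the chain thus has $d_f^2\le4\Lambda^{-2}$. These contribute at most $4$ in total. Bounding each remaining $d_f^2$ by $4\lambda^2$ completes the proof. ∎

### A.5. Proof of Theorem 3.2.

If no level exceeds $\lambda^2$, then $\tilde N=0$. Otherwise, let $j$ be the first scale with $\theta_j>\lambda^2$, so that $\tilde N<\alpha_j$. A boundary of cost above $\lambda^2$ separates blocks with impure union. By (P2),
$$\alpha_j-1-3\lceil\rho\alpha_j\rceil\le2N,$$
which gives the bound on $\tilde N$.

Next,
$$T\|\tilde f-f\|_T^2=\sum_{G\in\tilde{\mathcal P}}\{V(G)+Z_G^2\},\qquad\sum_{G\in\tilde{\mathcal P}}Z_G^2\le9\Lambda(\tilde N+1).$$
Each $G$ has height at most $J\le\Lambda^2$. By Lemma A.6, it remains to show that at most $8N$ groups contain $O(N\Lambda_2)$ advances in all. An advance belongs to at most two of these groups. Put $s=\lceil\Lambda_2\rceil$, and consider three kinds of advance.

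*Advances at scales $j\ge j_+$.* We have $\alpha_{j_+}\le2(N+1)\Lambda^{2b}$, whether or not regular scales exist. After $O(\Lambda_2)$ more scales, each with at most $N$ advances, at most $N+1$ blocks remain. So there are $O(N\Lambda_2)$ such advances.

*Advances of fronts that are not $s$-quiet.* On $\mathcal E$, the expected number of these fronts is at most $4N\Lambda e^{-\Lambda_2^2}$. By Markov's inequality, w.h.p. there are at most $N/J$ of them. They make at most $N$ advances in total.

*All other advances.* By Lemma A.5, each group contains $O(\Lambda_2)$ of these. ∎

### A.6. Proof of Theorem 3.3.

Put $s=\lceil\sqrt{\log N}+\Lambda_2\rceil$. All fronts are $s$-quiet w.h.p., since $4N\Lambda e^{-s^2}\to0$. By (3), regular scales exist, and $\ell_{j_+}\ge T/\{2(N+1)\Lambda^b\}$. Condition (3) and Lemma A.5 then show that
$$\text{every group at some }x\le\Lambda^2\Delta_{\min}^{-2}\text{ has at most }Cs\text{ advances.}\tag{10}$$

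*Stage 1.* We claim that, for a constant $C_4\ge1$ and any $K>2C_4$, every block $G$ of the cheap forest has $V(G)\le C_4r_T$.

First note what this bound implies. If $\eta_i$ is interior to $G$, at distance $v$ from its nearer end, then $V(G)\ge\Delta_i^2\min(v,L_i)/2$. So the bound gives
$$v\le w_i:=2C_4r_T\Delta_i^{-2}<L_i.\tag{11}$$
In particular, $G$ then has at most two interior change-points. If it has two, each is within $w_i$ of the end of $G$ on its own side.

We prove the claim by induction up the forest. Suppose that it holds for all proper descendants of $G$. Then $G$ has $n\le5$ interior change-points.

Each Stage 1 merge inside $G$ removes a boundary of $\tilde{\mathcal P}$. In the transform, that boundary was removed by a merge creating an impure block that meets $G$. There are at most $n+2$ such merges per scale. Hence $G$ has height at most $8J\le\Lambda^2$, and Lemma A.6 applies.

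Set aside the last merge in $G$. Groups whose advancing block has one interior change-point are covered by (10). In groups with two, every advance lands at no more than $\max_iw_i\le\Lambda^2\Delta_{\min}^{-2}$, by the induction hypothesis. These groups are therefore empty or also covered by (10).

So $V(G)\le C\Lambda s$, with $C$ independent of $C_4$. This proves the claim for $C_4$ large enough.

By (11), each $\eta_i$ is within $w_i$ of a boundary that survives Stage 1. Moreover, each $[\eta_i,\eta_{i+1}]$ contains at most two such boundaries. Three would give adjacent blocks with pure union, whose cost is below $\lambda^2$.

*Stage 2.* We follow the argument of Fryzlewicz (2018), with constants that do not depend on $N$. Take $K=20^6C_4$. Let $\nu_i\le4$ count the deletions made so far in $[\eta_{i-1},\eta_{i+1}]$, and put $D_i=20^{\nu_i}w_i$. Then $20D_i<L_i$.

We show that some remaining boundary is always within $D_i$ of $\eta_i$. Suppose that such a boundary $g$ is deleted while no other lies within $20D_i$ of $\eta_i$. Then $|A_g|,|B_g|\ge9D_i$. The boundaries near $\eta_{i-1}$ and $\eta_{i+1}$, or the ends of the data, ensure that $A_g\cup B_g\subset(\eta_{i-1},\eta_{i+1}]$. Hence
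$$d_f^2(A_g,B_g)\ge\tfrac92D_i\big(\tfrac89\Delta_i\big)^2>4\lambda^2.$$
So $|d_X(A_g,B_g)|>\lambda$, and $g$ cannot be deleted. This proves the assertion.

The $N$ neighbourhoods are disjoint, so $\hat N\ge N$. At termination, every $A_g\cup B_g$ is impure, and no integer is interior to two of these intervals. So $\hat N\le N$. Therefore $\hat N=N$ and $|\hat\eta_i-\eta_i|\le20^4w_i$. ∎

### A.7. Proof of Theorem 3.4.

Let $\Delta\le T^{-\gamma}$, and suppose that $N\le T\Delta^2e^{-2\sqrt\Lambda}$ and $\log N\ge\Lambda_2^2$. For a small constant $c_0\le1/2$, put
$$W=\lfloor\gamma\Lambda/(16\Delta^2)\rfloor\ge T^{2\gamma},\qquad k=\lfloor c_0\sqrt{\log N}\rfloor.$$
A *site at $x$* is an interval $(x-(k+2)W,\ x+(k+1)W]$ on which the values of $f$ differ by at most $\Delta$, and whose interior change-points are among $x,x+W,\dots,x+(k-1)W$.

**LEMMA A.7.** *If $c_0$ is small enough and there are at least $N/\Lambda$ disjoint sites, then w.h.p., for one of them, $(x-kW,x+kW]$ lies within a block of $\tilde{\mathcal P}$.*

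**Proof.** By the assumption on $N$, all scales with $\Lambda^b\le\ell_j\le We^{\sqrt\Lambda}$ are regular.

*Step 1: the configuration.* Put $m=\lceil(4\Lambda^3/\xi)^2\rceil$ and $y_1=2\log m+18\Lambda_2$. By (5) and (6), there is a deterministic $j_1=O(\Lambda_2)$ such that more than $\log_{3/2}m$ of the first $j_1$ levels exceed $y_1$. We use guarded points with this scale $j_1$, this $m$, and the corresponding $M$ and $h$. By (P3), a flank of a guarded point that contains no $y_1$-pair is a block of $\mathcal P_{j_1+1}$.

In a site, choose points $t_{-1},t_0,\dots,t_k$ such that $t_{-1}-x+(k+1)W$ and all $t_i-x-iW$, $0\le i\le k$, lie in $(W/\Lambda^3,2W/\Lambda^3]$. Deleting these points splits the site into $k+3$ intervals, which we call *plateaus*. Their lengths lie between $W/2$ and $\Lambda W$. For $0\le i\le k$, let $Q_i$ be the plateau between $t_{i-1}$ and $t_i$. Then $|Q_i|<2W$ for $i\ge1$.

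The signal is constant within distance $3M$ of each $t_i$. On each plateau $Q$ it is constant apart from at most $2W/\Lambda^3$ points at the right-hand end, so $V(Q)\le\Lambda^{-2}$.

Call a plateau $Q$ *clean* if the following hold.

1. The noise in $Q$ meets the conditions needed for the adjacent points $t_i$ to be guarded, and the flanks in $Q$ contain no $y_1$-pair.
2. $Q$ contains no $y_0$-pair, with $y_0$ defined below.
3. $|\bar\varepsilon_Q|\le\Delta$.

Condition 1 asks for at most two noise values to exceed $3h$. Its other requirements are independent of these values, and hold with probability $1-o(1)$ by the choice of $h$ and Lemma A.1(a). It therefore has probability at least $\Lambda^{-C_5}$, for a constant $C_5$. We set
$$y_0=2\log W+(2C_5+20)\Lambda_2\ge4\gamma\Lambda.$$
Condition 2 then fails with probability at most $\Lambda^{-C_5-1}+T^{-2}$. Condition 3 fails with probability at most $2e^{-\Delta^2W/4}$, which is polynomially small in $T$. So plateaus are clean independently, each with probability at least $\Lambda^{-C_5}/2$.

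Every cost inside a clean plateau is at most $(y_0^{1/2}+\Lambda^{-1})^2\le y_0+1$. Take the first scale $j$ with $\ell_j\ge W\Lambda^C$, where $C$ is large enough for (5) to give $\Theta_j>y_0+1$. A plateau is a union of at most two pure intervals, so by Lemma A.4(b) it contains at most $\Lambda^{C}$ boundaries at this scale.

By (6) and (P3), there is a deterministic scale $\sigma_0$, only $O(\Lambda_2)$ scales later, with the following property. Every clean plateau whose ends survive scale $\sigma_0$ is a block of $\mathcal P_{\sigma_0+1}$.

Put $\sigma_i=\sigma_0+32i$ for $0\le i\le k$, and $\sigma_{-1}=\sigma_k$. Since $\ell_{\sigma_k}\le W\Lambda^Ce^k$, all scales from $\sigma_0$ to $\sigma_k$ are regular. By (4),
$$y_0<\Theta_{\sigma_i}\le y_2:=2\log W+C(k+\Lambda_2).$$

*Step 2: every pattern of heights occurs.* The heights we need depend on the random levels, so we show that all candidates are present at once.

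A *pattern* is a vector $(z_{-1},\dots,z_k)$ of multiples of $\xi/4$ in $[y_0,y_2+1]$. A site *realises* it if, for some choice of the $t_i$, all plateaus are clean and
$$\varepsilon_{t_i}>0,\qquad\varepsilon_{t_i}^2\in(z_i,z_i+\xi/4],\qquad i=-1,\dots,k.$$
Different choices of the $t_i$ give disjoint events, because the $t_i$ are then the only points of the site with $\varepsilon_t^2>y_0$.

Each $t_i$ has at least $W/(2\Lambda^3)$ possible positions. At each, its height condition has probability at least $\Lambda^{-C}e^{-y_2/2}$. A site therefore realises a given pattern with probability at least
$$\big(W\Lambda^{-C}e^{-y_2/2}\big)^{k+2}\big(\Lambda^{-C_5}/2\big)^{k+3}\ge e^{-Ck(k+\Lambda_2)}\ge N^{-1/4}.$$
The last step uses $\Lambda_2\le\sqrt{\log N}$ and a small enough $c_0$.

There are at most $e^{Ck\Lambda_2}\le N$ patterns, and the sites are independent. So every pattern is realised by some site, except with probability at most $N\exp(-N^{3/4}/\Lambda)\to0$.

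*Step 3: the spikes are removed in order.* By Step 2, there is a site with clean plateaus in which $\varepsilon_{t_i}>0$ and
$$\Theta_{\sigma_i}+\xi/4<\varepsilon_{t_i}^2<\Theta_{\sigma_i}+3\xi/4,\qquad i=-1,\dots,k.$$
Each $t_i$ is guarded, as $y_0>9h^2$, and its flanks are blocks of $\mathcal P_{j_1+1}$. By Lemma A.2, from then until scale $\sigma_k$, both boundaries of $\{t_i\}$ have costs in
$$(\Theta_{\sigma_i},\ \Theta_{\sigma_i}+\xi)\tag{12}$$
for as long as it is a block. Thus $\{t_i\}$ survives scale $\sigma_i$. In particular, $Q_0,\dots,Q_k$ are blocks of $\mathcal P_{\sigma_0+1}$.

Let $F_i$ be the set of points strictly between $t_{-1}$ and $t_i$. We show by induction that $F_i$ is a block of $\mathcal P_{\sigma_i+1}$. This holds for $F_0=Q_0$.

Suppose that it holds for some $i<k$. In $\mathcal P_{\sigma_i+1}$, the interval $F_{i+1}$ consists of the three blocks $F_i$, $\{t_i\}$ and $Q_{i+1}$. Its ends survive scale $\sigma_{i+1}$. While all three blocks are present, both interior boundaries cost less than $\Theta_{\sigma_i}+\xi$, by (12).

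Once $t_i$ has joined either neighbour, two blocks remain. Each consists of whole plateaus and at most as many of the points $t_l$. Its noise average is therefore at most $\Delta+6\Lambda^{1/2}/W\le3\Delta/2$ in absolute value. The two data averages differ by at most $4\Delta$, so the remaining boundary costs at most
$$2W(4\Delta)^2\le2\gamma\Lambda<\Theta_{\sigma_i}.$$

By (6), at least two of the scales $\sigma_i+1,\dots,\sigma_{i+1}$ have level at least $\Theta_{\sigma_i}+\xi$. By (P3), each of them removes a boundary interior to $F_{i+1}$, if one is left. This completes the induction.

The block $F_k$ contains $(x-kW,x+kW]$. By (4), it was formed by merges of cost below $\lambda^2$. It therefore lies within a block of $\tilde{\mathcal P}$. ∎

We now prove part (a) of the theorem. By (3), all $\Delta_i$ lie in $[T^{-1/2},T^{-\gamma}]$. So for some $\Delta\le T^{-\gamma}$, at least $N/\Lambda$ of them lie in $(\Delta/2,\Delta]$. These change-points have
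$$L_i\ge\Delta^{-2}\Lambda\sqrt{\log N}\ge2(k+2)W,$$
so they carry disjoint sites at $x=\eta_i$. By Lemma A.7, one of them is at distance at least $kW$ from every change-point of $\tilde f$. Finally, $\Delta_i^2kW\ge c\Lambda\sqrt{\log N}$.

For part (b), take $\Delta=T^{-\gamma}$, $n=\lfloor T^\beta\rfloor$, $N=2n$ and $L=\lfloor k/2\rfloor W$. Let $f=\Delta$ on the intervals $(x_l,x_l+L]$, where $x_l=\lfloor lT/(n+1)\rfloor$ for $l=1,\dots,n$, and let $f=0$ elsewhere.

Since $\beta+2\gamma<1$, condition (3) holds and the $x_l$ carry disjoint sites. Every strength equals $\Delta^2L\ge c\Lambda^{3/2}$. Lemma A.7 gives an $l$ for which $\tilde f$ is constant on $(x_l-L,x_l+2L]$. ∎

## REFERENCES

Acharya, J., Diakonikolas, I., Li, J. and Schmidt, L. (2016). Fast algorithms for segmented regression. In *Proceedings of the 33rd International Conference on Machine Learning*.

Arias-Castro, E., Donoho, D. L. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Transactions on Information Theory* **51** 2402–2425.

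Baranowski, R., Chen, Y. and Fryzlewicz, P. (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. *Journal of the Royal Statistical Society Series B* **81** 649–672.

Cho, H. and Kirch, C. (2022). Two-stage data segmentation permitting multiscale change points, heavy tails and dependence. *Annals of the Institute of Statistical Mathematics* **74** 653–684.

Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Erdős, P. and Tetali, P. (1990). Representations of integers as the sum of $k$ terms. *Random Structures and Algorithms* **1** 245–261.

Fryzlewicz, P. (2007). Unbalanced Haar technique for nonparametric function estimation. *Journal of the American Statistical Association* **102** 1318–1327.

Fryzlewicz, P. (2018). Tail-greedy bottom-up data decompositions and fast multiple change-point detection. *Annals of Statistics* **46** 3390–3421.

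Gao, C., Han, F. and Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. *Annals of Statistics* **48** 629–654.

Maeng, H. and Fryzlewicz, P. (2024). Detecting linear trend changes in data sequences. *Statistical Papers* **65** 1645–1675.

Maeng, H., Wang, T. and Fryzlewicz, P. (2026). High-dimensional sparsity-adaptive multiple change-point detection. arXiv:2607.20928.

Park, J., Yang, T., Maeng, H. and Song, H. (2026). Multiple change-point detection via bottom-up scanning. arXiv:2609.31116.

Siegmund, D. and Venkatraman, E. S. (1995). Using the generalized likelihood ratio statistic for sequential detection of a change-point. *Annals of Statistics* **23** 255–271.

Ummi, M. A., Barber, S., Wood, H. M. and Gusnanto, A. (2026). Tail-greedy unbalanced Haar wavelet segmentation for copy number alteration data. arXiv:2604.22364.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Annals of Statistics* **51** 1586–1610.

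Wang, D., Yu, Y. and Rinaldo, A. (2020). Univariate mean change point detection: Penalization, CUSUM and optimality. *Electronic Journal of Statistics* **14** 1917–1961.
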